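# ARBITRARILY SLOW DECAY OF THE BAYESIAN ERROR IN FACTORIZED MODEL BASED MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Bayesian Cramér-Rao bounds of Sundin, Chatterjee and Jansson for matrix completion decay as $1/\beta$ in the noise precision $\beta$. We study how far this rate can be improved for Gaussian factors and a fixed sampling pattern as $\beta\to\infty$. For every rank $r\ge2$ and every $N\ge1$, we construct a uniquely completable pattern and a weighted bound of order $\beta^{-1/(2N)}$. The construction is extremal. Among rationally completable patterns with the minimum number of samples and at most $\Delta\ge 2r^2$ samples per row and column, the smallest decay exponent of the minimum mean square error is exactly $1/(2(\Delta-r))$. Among uniquely completable patterns in rank one it is $1/2$. Finally, for every sensing matrix that almost surely identifies a $p\times q$ matrix of rank $r$, the exponent is at least $1/(4r^2(p+q)^2)$.

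***Index Terms*—** Matrix completion, Bayesian estimation, Cramér-Rao bounds, high SNR, rigidity theory.

## 1. INTRODUCTION

Consider estimating a matrix $X=LR^\top$, with $L\in\mathbb R^{p\times r}$, $R\in\mathbb R^{q\times r}$ and $1\le r<\min(p,q)$, from

$$y=A\,\mathrm{vec}(X)+\sigma\nu,\qquad \nu\sim\mathcal N(0,I_m),\qquad \sigma=\beta^{-1/2}. \tag{1}$$

In matrix completion, $A$ selects $m$ entries of $X$. Their positions form the sampling *pattern*.

Sundin, Chatterjee and Jansson [1] derived Bayesian Cramér-Rao bounds (BCRB) for Gaussian factors. They found a large gap to practical completion algorithms and left open how much the bounds can be raised. Once every row and column is sampled, their bound [1, Prop. 3] is $O(1/\beta)$. The deterministic Cramér-Rao bound [2], where finite, is also proportional to $1/\beta$.

We show that from rank two onwards, the bound of [1] can be raised by a factor $\beta^{1-\epsilon}$, for any $\epsilon>0$, on suitable uniquely completable patterns. We then prove upper bounds on the minimum mean square error (MMSE), which limit every possible lower bound. Table 1 summarizes the results, using the terms defined in Section 1.2.

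**Table 1.** Smallest exponent $\kappa$ in $\mathrm{MMSE}\approx\beta^{-\kappa}$

| Class of measurements | Smallest $\kappa$ | Propositions |
|---|---|---|
| Minimal patterns, $r\ge2$, at most $\Delta\ge2r^2$ samples per row and column | exactly $\frac1{2(\Delta-r)}$ | 2, 3 |
| Identifiable patterns, $r=1$ | exactly $\frac12$ | 4 |
| Identifiable sensing matrices, any $r$ | at least $\frac1{4r^2(p+q)^2}$ | 5 |

The closest earlier work is of two kinds. Tsang [3] characterized the best weight in the Gill-Levit family of bounds [4], and observed that the resulting bound approaches the prior average of the deterministic bound. On our patterns that average is infinite. Unique completability of fixed patterns was studied in [5, 6], condition numbers at a given matrix in [7], and entrywise errors in rank one in [8]. To our knowledge, the decay exponent of the Bayes error has not been determined in these works or elsewhere. The instability result of [9] concerns nuclear norm minimization under adversarial noise, whereas our lower bound holds for all estimators under Gaussian noise.

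Our upper bounds adapt two ideas from rigidity theory: the pure condition of White and Whiteley [10], and the shared stress kernel of Gortler, Healy and Thurston [11].

### 1.1. Notations

We write $\mathcal E$ for expectation, $\|\cdot\|$ for the Euclidean and Frobenius norms, $e_i$ for the unit vectors, $\mathrm{adj}$ for the adjugate and $M^+$ for the pseudoinverse. Positive constants $c,C$ may depend on the dimensions, on $A$ and on the prior, but never on $\beta$.

### 1.2. The factorized model

As in the BCRB-I setting of [1], the entries of $L$ and $R$ are independent centered Gaussians with known precision $\gamma_i$ in column $i$. Let $u_i,v_j\in\mathbb R^r$ be the rows of $L$ and $R$, so that $X_{ij}=u_i^\top v_j$. We collect them in $w\in\mathbb R^n$, where $n=r(p+q)$, and denote the prior density by $\pi$. Put

$$g(w)=\mathrm{vec}(LR^\top),\qquad f(w)=Ag(w),\qquad J(w)=Df(w).$$

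The MMSE is $\mathcal E\|g(w)-\mathcal E[g(w)\mid y]\|^2$, and its *decay exponent* is

$$\kappa=\liminf_{\beta\to\infty}\frac{-\log\mathrm{MMSE}}{\log\beta}.$$

We call $A$ *identifiable* if, almost surely, $X$ is the only real matrix of rank at most $r$ with noiseless measurements $f(w)$.

The matrices of rank $r$ have dimension $d=r(p+q-r)$. We call a pattern *minimal* if $m=d$ and $g=G\circ f$ almost everywhere for some rational map $G$. Clearing denominators gives a polynomial identity. Hence $g(w)=G(f(w))$ whenever the denominator is nonzero at $f(w)$, and minimal patterns are identifiable.

### 1.3. The weighted Bayesian Cramér-Rao bound

**Proposition 1** ([4]; see also [3, (1.7)–(1.10)])**.** *Let $\psi(w)$ be an entry of $X$ and let $V$ be a smooth, compactly supported vector field on $\mathbb R^n$. If the denominator below is positive, then*

$$\mathrm{MMSE}\ \ge\ \frac{(\mathcal E[V^\top\nabla\psi])^2}{\beta\,\mathcal E\|JV\|^2+\mathcal E\big[(\mathrm{div}(\pi V)/\pi)^2\big]}. \tag{2}$$

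The weight used in [1] is built from the gradient of $g$ and does not depend on $\beta$. Our weights concentrate near a hypersurface as $\beta$ grows.

**Lemma 1.** *Suppose that near a point $w_*$ there are a smooth function $\delta$ and a smooth field $V$ such that, for some entry $\psi$,*

$$\delta(w_*)=0,\qquad \nabla\delta(w_*)\ne0,\qquad (V^\top\nabla\psi)(w_*)\ne0,$$
$$V^\top\nabla\delta\equiv0,\qquad \|JV\|\le C|\delta|^N.$$

*Then a bound of the form (2) is at least $c\beta^{-1/(2N)}$ for large $\beta$.*

*Proof.* Choose a neighborhood of $w_*$ in which $\delta$ is a coordinate and $V^\top\nabla\psi$ has constant sign and is bounded away from zero. Let $\chi\ge0$ be a smooth bump supported there, with $\chi(w_*)>0$. Let $\varphi\ge0$ be a smooth bump supported in $[-1,1]$, with $\varphi(0)>0$.

Use the weight $V_\epsilon=\varphi(\delta/\epsilon)\chi V$. Since $V^\top\nabla\delta=0$,

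$$\mathrm{div}(\pi V_\epsilon)=\varphi(\delta/\epsilon)\,\mathrm{div}(\pi\chi V),$$

which is bounded uniformly in $\epsilon$. The support of $V_\epsilon$ has probability at most $C\epsilon$, and $|\mathcal E[V_\epsilon^\top\nabla\psi]|\ge c\epsilon$. Thus (2) is at least $c\epsilon^2/(\beta\epsilon^{2N+1}+\epsilon)$. Take $\epsilon=\beta^{-1/(2N)}$. ∎

## 2. BCRB FOR CHAIN PATTERNS

**Proposition 2.** *For all $r\ge2$ and $N\ge1$, there is a minimal pattern with $p=2rN$, $q=2r(r-1)+r(2N-1)$ and at most $\max(r+N,2r^2)$ samples per row and column, for which (2) gives*

$$\mathrm{MMSE}\ge c\,\beta^{-1/(2N)}\qquad\text{for large }\beta. \tag{3}$$

The pattern is completed by solving a chain of linear systems, and $N$ of these share one determinant. When that determinant has size $\epsilon$, an event with probability of order $\epsilon$, the noise is amplified by $\epsilon^{-N}$. The proof occupies Sections 2.1–2.3.

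### 2.1. The pattern

There are $r$ *core rows*, the first of which is labeled $(0,1)$. There are $2r(r-1)$ *hub columns*, split into groups $H_{k,i}$ of size $r-1$, where $k\in\{0,1\}$ and $1\le i\le r$.

Each *stage* $t=1,\dots,T$, where $T=2N-1$, has $r$ rows $(t,1),\dots,(t,r)$ and $r$ columns of its own. At stage $t$ we write $k=t\bmod 2$. We sample

- (a) every core row in every hub column;
- (b) row $(t,i)$ in the columns of $H_{k,i}$;
- (c) rows $(t-1,1),(t,1),\dots,(t,r)$ in the columns of stage $t$.

Figure 1 shows an example.

```
          hubs      t=1   t=2   t=3
core     x x x x    . .   . .   . .
(0,1)    x x x x    x x   . .   . .
(1,1)    x . . .    x x   x x   . .
(1,2)    . x . .    x x   . .   . .
(2,1)    . . x .    . .   x x   x x
(2,2)    . . . x    . .   x x   . .
(3,1)    x . . .    . .   . .   x x
(3,2)    . x . .    . .   . .   x x
```

**Fig. 1.** The case $r=N=2$. These 32 entries almost surely determine an $8\times10$ matrix of rank two, and $\mathrm{MMSE}\ge c\beta^{-1/4}$.

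The number of samples is $2r^2(r-1)+2r^2T=d$. A hub column has at most $r+N$ samples and a stage column has $r+1$. A core row has at most $2r^2-r$ and a stage row at most $3r-1$.

Let $b_{k,i}\in\mathbb R^r$ be the generalized cross product of the $r-1$ vectors $v_j$, $j\in H_{k,i}$. It is orthogonal to them and can take any nonzero value. Define

$$B_k=[b_{k,1},\dots,b_{k,r}],\qquad U_t=[u_{t,1},\dots,u_{t,r}],\qquad \alpha_t=U_t^{-1}u_{t-1,1}.$$

Let $W_t$ be the $r\times r$ matrix whose columns are the vectors $v_j$ of stage $t$.

### 2.2. Completability

Let $L_0$ be the core block of $L$. Replacing $(L,R)$ by $(LL_0^{-1},RL_0^\top)$ preserves $X$ and turns the core vectors into $e_1,\dots,e_r$. The other vectors still have a joint density. The samples (a) now give the hub vectors.

Suppose that $u_{t-1,1}$ is known. The samples (c) give $W_t^\top U_t$ and $W_t^\top u_{t-1,1}$, and hence $\alpha_t$. The samples (b) give the projection $\bar u_{t,i}$ of $u_{t,i}$ on $b_{k,i}^\perp$. Writing $u_{t,i}=\bar u_{t,i}+a_ib_{k,i}$, we have

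$$\sum_i\alpha_{t,i}a_ib_{k,i}=u_{t-1,1}-\sum_i\alpha_{t,i}\bar u_{t,i}.$$

This determines the $a_i$, then $U_t$, and then $W_t$. Every step is rational. Every step is also almost surely defined, since $\det U_t$, $\det W_t$, $\det B_k$ and the $\alpha_{t,i}$ are almost surely nonzero. So the pattern is minimal.

### 2.3. The weight

Set $\delta=\det B_1$. We specify $V$ by assigning a velocity to each vector. All hub and core vectors are at rest, except that $\dot u_{0,1}=\delta^Ne_1$. For $t=1,\dots,T$, let

$$s_t=B_k^{-1}\dot u_{t-1,1},\qquad \dot u_{t,i}=\frac{s_{t,i}}{\alpha_{t,i}}\,b_{k,i},\qquad \dot W_t=-U_t^{-\top}\dot U_t^\top W_t. \tag{4}$$

Since $\delta$ depends only on the hubs, $V^\top\nabla\delta=0$.

The samples (b) have zero velocity, because $\dot u_{t,i}$ is parallel to $b_{k,i}$. The last equation in (4) gives $U_t^\top W_t$ zero velocity. Moreover, $\dot u_{t-1,1}=B_ks_t=\dot U_t\alpha_t$, so the velocity of $u_{t-1,1}^\top W_t$ is

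$$\alpha_t^\top(\dot U_t^\top W_t+U_t^\top\dot W_t)=0.$$

Only the samples (a) in row $(0,1)$ move. Hence $\|JV\|\le C|\delta|^N$ locally.

Choose $w_*$ with generic row vectors, so that all $U_t$ are invertible and all $\alpha_{t,i}\ne0$, and with

$$B_1=[e_2,\ e_2,\ e_3,\dots,e_r],\qquad B_0=[e_1,\ e_1+e_2,\ e_3,\dots,e_r].$$

Then $\delta(w_*)=0$ and $\det B_0=1$. If only the group $H_{1,1}$ varies, $\delta$ equals the first coordinate of $b_{1,1}$. Rotating this group in the $(e_1,e_2)$ plane therefore shows that $\nabla\delta(w_*)\ne0$.

Each odd stage divides by $\delta$ once, since $B_1^{-1}=\mathrm{adj}(B_1)/\delta$. By induction, the velocities at stage $t$ are $\delta^{N-\lceil t/2\rceil}$ times functions that are smooth near $w_*$. Thus $V$ extends smoothly across $\delta=0$.

Let $\ell_k(z)=\det[z,b_{k,2},\dots,b_{k,r}]$. Cramer's rule in (4) gives

$$\dot u_{T,1}=\frac{\ell_1(e_1)}{\prod_t\alpha_{t,1}}\left(\frac{\ell_0(b_{1,1})\,\ell_1(b_{0,1})}{\det B_0}\right)^{N-1}b_{1,1}.$$

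At $w_*$ we have $\ell_1(e_1)=\ell_1(b_{0,1})=1$ and $\ell_0(b_{1,1})=-1$. So $\dot u_{T,1}$ is a nonzero multiple of $e_2$. The vectors of $H_{0,1}$ span $e_1^\perp$, so one of them, $v_j$, satisfies $e_2^\top v_j\ne0$. For the entry $\psi=u_{T,1}^\top v_j$ we get $(V^\top\nabla\psi)(w_*)\ne0$. Lemma 1 now proves (3). ∎

### 2.4. Dense patterns and random hyper-parameters

We may add any number of core rows and of hub columns outside the groups, sampled by rule (a) and kept at rest. The pattern remains identifiable, though not minimal, and Section 2.3 is unchanged. Thus (3) occurs with $m/(pq)$ arbitrarily close to one.

The lower bound also covers the BCRB-III setting of [1]. Let $\beta=\bar\beta\beta_1$, where $\gamma$ and $\beta_1>0$ are random with fixed laws. Revealing them can only lower the MMSE. So (3) and Fatou's lemma give $\mathrm{MMSE}\ge c\bar\beta^{-1/(2N)}$ for large $\bar\beta$.

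## 3. LIMITS TO FURTHER IMPROVEMENT

Throughout this section $\sigma$ is small, $\Lambda=\log(1/\sigma)$, and $a\lesssim b$ means $a\le C\Lambda^Cb$. Let $E$ be the event $\{\|w\|\le\Lambda,\ \|\nu\|\le\Lambda\}$. Its complement has probability smaller than every power of $\sigma$.

**Lemma 2.** *If a nonzero polynomial $P$ has degree at most $D$ in each coordinate of $w$, then $\mathcal E|P(w)|^{-\lambda}<\infty$ for $0<\lambda<1/D$.*

*Proof.* Factor $P=P_0\prod_{j=1}^{D'}(w_n-\zeta_j)$, where $D'\le D$ and the leading coefficient $P_0$ is a nonzero polynomial in the other coordinates. Since $\lambda D'<1$, we have $\sup_{\zeta\in\mathbb C}\mathcal E|w_n-\zeta|^{-\lambda D'}<\infty$. Hölder's inequality gives $\mathcal E_{w_n}|P|^{-\lambda}\le C|P_0|^{-\lambda}$. Induct on the number of coordinates. ∎

**Lemma 3.** *Let $\mu(w)\ge0$ satisfy $\mathcal E\mu^{-\lambda}<\infty$, where $0<\lambda\le2$. Suppose that, for each $\epsilon\in(0,1)$, some estimator has error $\lesssim\sigma/\mu$ on $E\cap\{\mu\ge\sigma^{1-\epsilon}\}$. Then $\kappa\ge\lambda/2$.*

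*Proof.* Project the estimator on the ball of radius $\Lambda^2$, which contains $g(w)$ on $E$. On $E$, the squared error is then

$$\lesssim\min(1,\sigma^{1-\epsilon}/\mu)^2\le(\sigma^{1-\epsilon}/\mu)^\lambda.$$

The complement of $E$ contributes negligibly, by the Cauchy-Schwarz inequality. Take expectations and let $\epsilon\to0$. ∎

### 3.1. Minimal patterns

**Proposition 3.** *A minimal pattern with at most $\Delta$ samples per row and column has*

$$\kappa\ge\frac1{2(\Delta-r)}.$$

*For $r\ge2$ and $\Delta\ge2r^2$, the pattern of Proposition 2 with $N=\Delta-r$ attains equality.*

The proof needs two algebraic facts. The first is the analogue for matrix completion of the pure condition in [10]. For a set $I$ of $r$ rows, let $L_I$ be the corresponding block of $L$. Let $D_I$ be the determinant of the $d\times d$ matrix obtained from $J$ by deleting the derivatives with respect to $u_i$, $i\in I$.

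**Lemma 4.** *There is a nonzero polynomial $\Phi(w)$, of degree at most $\Delta-r$ in each coordinate, such that $D_I=\pm\Phi\,(\det L_I)^r$ for all $I$.*

*Proof.* Since $g=G\circ f$, the generic rank of $J$ is $d=n-r^2$. Its kernel is then the image of the map $M\mapsto(LM,-RM^\top)$ on $r\times r$ matrices. The maximal minors of a matrix of full row rank are proportional, up to sign, to the complementary minors of a basis of its kernel. So there is a nonzero rational function $\Phi$ with

$$D_I=\pm\Phi\,(\det L_I)^r,\qquad D'_{I'}=\pm\Phi\,(\det R_{I'})^r,$$

where $D'_{I'}$ is defined in the same way for a set $I'$ of $r$ columns. The polynomials $\det L_I$ and $\det R_{I'}$ are coprime, so $\Phi$ is a polynomial.

Suppose that column $j$ has $m_j$ samples. Replacing $v_j$ by $av_j$ multiplies $m_j$ rows of $J$ by $a$ and $r$ columns by $1/a$. Hence $D_I$, and with it $\Phi$, is homogeneous of degree $m_j-r$ in $v_j$. For the vectors $u_i$, use $D'_{I'}$. ∎

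The second fact ensures that noise changes the Jacobian determinant only slightly, even when it moves the solution far.

**Lemma 5.** *Let $F:\mathbb C^d\to\mathbb C^d$ be a polynomial map with a rational inverse, and let $h=\det DF$. Then $\nabla h^\top(DF)^{-1}$ is polynomial.*

*Proof.* Factor $h=c\prod_k\phi_k^{a_k}$ into distinct irreducibles. Then

$$\nabla h^\top(DF)^{-1}=\sum_k a_k\,\frac{\nabla\phi_k^\top\mathrm{adj}(DF)}{\phi_k}.$$

Suppose that some $\phi_k$ does not divide its numerator. By the Nullstellensatz, there is a point $\theta$ where $\phi_k=0$, while this numerator and the other factors are nonzero. Near $\theta$, the set $\{h=0\}$ is a smooth hypersurface. The kernel of $DF(\theta)$ is a line, spanned by the columns of the adjugate, and is transversal to this hypersurface. So $F$ is locally injective on the hypersurface.

Off the hypersurface, $F$ is locally invertible. Any positive-dimensional component of a fiber must therefore lie in $\{h=0\}$, and so $\theta$ is isolated in its fiber. An isolated solution with singular Jacobian has multiplicity at least two, so generic values near $F(\theta)$ have at least two preimages [12, Ch. 5]. This contradicts the existence of a rational inverse. ∎

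*Proof of Proposition 3.* After transposing, we may assume that $p\le q$. We analyze the estimator $G(y)$, which is almost surely defined, on the event $E\cap\{|\Phi(w)|\ge\sigma^{1-\epsilon}\}$.

Choose $I$ to maximize $|\det L_I|$. Consider the factorizations whose block in the rows $I$ is the identity, and let $\theta\in\mathbb R^d$ be their remaining coordinates. Let $F(\theta)$ be the vector of samples, and let $h=\det DF$. The map $F$ has a rational inverse because the pattern is minimal. There are finitely many choices of $I$, so all constants can be taken uniform.

The true matrix has coordinates

$$\theta_0=(L_{I^c}L_I^{-1},\ RL_I^\top).$$

By Cramer's rule, the entries of the first block are at most one in modulus, so $\|\theta_0\|\lesssim1$. The chain rule gives $D_I=\pm h(\theta_0)(\det L_I)^{q-(p-r)}$. By Lemma 4 and $p\le q$,

$$|h(\theta_0)|=|\Phi(w)|\,|\det L_I|^{p-q}\gtrsim|\Phi(w)|.$$

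Now solve

$$\dot\theta=\sigma\,DF(\theta)^{-1}\nu,\qquad\theta(0)=\theta_0.$$

While $\|\theta-\theta_0\|\le1$, Lemma 5 gives $|\dot h|\lesssim\sigma$, and the adjugate formula gives $\|\dot\theta\|\lesssim\sigma/|h|$. Up to time one, therefore, $|h|\ge|h(\theta_0)|/2$ and

$$\|\theta-\theta_0\|\lesssim\sigma/|\Phi(w)|\le\sigma^\epsilon.$$

For small $\sigma$ the solution thus exists on $[0,1]$, and $F(\theta(1))=y$. It follows that $G(y)$ is the matrix with coordinates $\theta(1)$, and its error is $\lesssim\sigma/|\Phi(w)|$.

Lemmas 2, 3 and 4, with $\mu=|\Phi|$, give the inequality. Equality follows from (3). ∎

### 3.2. Rank one

**Proposition 4.** *For $r=1$, every identifiable pattern has $\kappa\ge1/2$. Equality holds for three entries of a $2\times2$ matrix.*

*Proof.* The bipartite graph of the pattern is connected, since otherwise one component could be rescaled. As in [8], each $X_{ij}$ is then an alternating product and quotient of the samples along a path from $i$ to $j$. Insert the noisy samples in this formula.

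Let $\mu$ be the smallest modulus of a noiseless sample. On $E\cap\{\mu\ge\sigma^{1-\epsilon}\}$, each factor has relative error $\lesssim\sigma/\mu$, so the total error is $\lesssim\sigma/\mu$. Lemma 2, applied to each sample, gives $\mathcal E\mu^{-\lambda}<\infty$ for $\lambda<1$. Lemma 3 now gives $\kappa\ge1/2$.

If $X_{22}$ is the missing entry of a $2\times2$ matrix, apply Lemma 1 with $V=\partial/\partial u_2$, $\delta=v_1$, $\psi=X_{22}$ and $N=1$, at a point where $v_1=0\ne v_2$. ∎

### 3.3. General sensing matrices

With redundant measurements, a distant matrix may fit the data almost exactly, and the preceding argument does not apply. Nevertheless, the exponent is never smaller than an inverse polynomial in the dimension.

**Proposition 5.** *Every identifiable $A$ has $\kappa\ge1/(4n^2)$, where $n=r(p+q)$.*

Since $f$ is a homogeneous quadratic map, $J(w)$ is linear in $w$, $J(w)z=J(z)w$ and $f(z)=J(z)z/2$. For $z\in\mathbb R^n$ and $M\in\mathbb R^{n\times n}$, define the linear map

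$$S(w)(z,M)=J(z)-J(w)M.$$

The projection of its kernel on the first component is

$$K(w)=\{z:\ \mathrm{range}\,J(z)\subseteq\mathrm{range}\,J(w)\},$$

and $w\in K(w)$. Call $w$ *regular* if both $J(w)$ and $S(w)$ have their maximal ranks. On the open set of regular points, $K(w)$ has constant dimension $\dim\ker S-n\dim\ker J$ and varies smoothly.

The space $K(w)$ plays the role of the shared stress kernel in [11]. The next lemma is a version of the flatness property used there.

**Lemma 6.** *If $w$ is regular and $z\in K(w)$, then $f(z)\in\mathrm{range}\,J(w)$ and $J(w)^+f(z)\in K(w)$.*

*Proof.* The first claim follows from $f(z)=J(z)z/2$. Put $\xi=J(w)^+f(z)$, and fix $a\in\mathbb R^n$ and $\omega\perp\mathrm{range}\,J(w)$. Along $w_t=w+ta$, extend $z$ and $\omega$ smoothly so that $z_t\in K(w_t)$ and $\omega_t^\top J(w_t)=0$. Then also $\omega_t^\top J(z_t)=0$.

Differentiate the last identity at $t=0$ and apply it to $z$:

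$$2\dot\omega^\top f(z)=-\omega^\top J(\dot z)z=-\omega^\top J(z)\dot z=0.$$

Next, differentiate $\omega_t^\top J(w_t)=0$ and apply it to $\xi$:

$$\omega^\top J(\xi)a=\omega^\top J(a)\xi=-\dot\omega^\top J(w)\xi=-\dot\omega^\top f(z)=0.$$

Since $a$ and $\omega$ were arbitrary, $\xi\in K(w)$. ∎

We next show that close measurements usually force close tangent spaces. We use two standard facts [13]:

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- In a semialgebraic family of maps of one real variable, each domain splits into a uniformly bounded number of points and intervals, with every coordinate $C^1$ and monotone on each interval.

**Lemma 7.** *Let $\mathcal B(\eta,\tau)$ be the set of $w'$ for which some $w$ satisfies $\|f(w)-f(w')\|\le\eta$ and $\min_M\|J(w')-J(w)M\|>\tau$. Its prior probability is at most $C\eta/\tau$.*

*Proof.* It suffices to treat, for each $k$, the set of $w'$ for which some $w$ satisfies

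$$\|f(w)-f(w')\|\le\eta,\qquad \mathrm{dist}\big(J(w')e_k,\ \mathrm{range}\,J(w)\big)>\tau/\sqrt n.$$

Select such a $w$ semialgebraically in $(w',\eta,\tau)$. Restrict $w'$ to a line parallel to $e_k$, and put $\rho=f(w')-f(w)$. The part of the line in our set consists of at most $C$ points and intervals, on which $w$ is $C^1$ and the coordinates of $\rho$ are monotone.

On each interval, $\rho$ has variation at most $2m\eta$, whereas

$$\|\dot\rho\|=\|J(w')e_k-J(w)\dot w\|>\tau/\sqrt n.$$

The total length is therefore at most $C\eta/\tau$. The coordinates of $w'$ are independent with bounded densities, so Fubini's theorem completes the proof. ∎

*Proof of Proposition 5.* The points $w$ at which identifiability fails form a semialgebraic null set. They therefore lie in the zero set of a nonzero polynomial $Q$.

Let $P_J$ and $P_S$ be minors of $J$ and $S$ of the largest size for which they do not vanish identically. Their degrees are at most $n$ and $n^2$, because only $n^2$ columns of $S$ depend on $w$. A minor is bounded by the product of the corresponding number of largest singular values. So on $E$, the smallest nonzero singular values of $J(w)$ and $S(w)$ are $\gtrsim|P_J(w)|$ and $\gtrsim|P_S(w)|$, respectively.

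Draw $w'$ from the posterior given $y$, and use $g(w')$ as the estimate. The pair $(w',y)$ has the same law as $(w,y)$. Up to a negligible contribution, we may thus assume that $E$ holds for both pairs. Then $\|f(w)-f(w')\|\le2\sigma\Lambda$ and the error is $\lesssim1$.

Consider the event

$$w'\notin\mathcal B(2\sigma\Lambda,\sigma^{7/8}),\quad |P_S(w)|\ge\sigma^{1/2},\quad |P_J(w)|\ge\sigma^{1/8},\quad Q(w)\ne0. \tag{5}$$

By Lemmas 2 and 7, Markov's inequality and $n\ge4$, it fails with probability $\lesssim\sigma^\lambda$ for every $\lambda<1/(2n^2)$.

On (5), the point $w$ is regular and $\|S(w)(w',M)\|\le\sigma^{7/8}$ for some $M$. Projecting $(w',M)$ on $\ker S(w)$ gives a point $z\in K(w)$ with $\|z-w'\|\lesssim\sigma^{3/8}$. Since $w\in K(w)$ and $Q(w)\ne0$, an arbitrarily small perturbation within $K(w)$ ensures that $Q(z)\ne0$. Also, $\|f(z)-f(w)\|\lesssim\sigma^{3/8}$.

By Lemma 6, the map

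$$\xi\mapsto J(w)^+\big(f(z)-f(w)-f(\xi)\big)$$

sends $K(w)$ to itself, and the bracket lies in the range of $J(w)$. We have $\|J(w)^+\|\lesssim\sigma^{-1/8}$. Take the ball in $K(w)$ centered at zero with radius

$$2\|J(w)^+\|\,\|f(z)-f(w)\|\lesssim\sigma^{1/4}.$$

On this ball the map has Lipschitz constant $\lesssim\sigma^{1/8}$, so it is a contraction of the ball into itself. Its fixed point satisfies

$$f(w+\xi)=f(w)+J(w)\xi+f(\xi)=f(z).$$

Identifiability at $z$ yields $g(w+\xi)=g(z)$. Hence $\|g(w)-g(w')\|\lesssim\sigma^{1/4}$ on (5). Altogether, $\mathrm{MMSE}\lesssim\sigma^{1/2}+\sigma^\lambda$ for every $\lambda<1/(2n^2)$, which gives $\kappa\ge1/(4n^2)$. ∎

## 4. CONCLUSION

For uniquely completable patterns, the bound of [1] can be raised by at most a factor $\beta^{1/2+o(1)}$ in rank one. In every higher rank, the gain can be any power of $\beta$ below the first. On the chain patterns with $r+N\ge2r^2$, a BCRB with an SNR-dependent weight gives the exact decay exponent, and clipped algebraic completion attains it.

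These results concern $\beta\to\infty$ at fixed size, and we have not estimated the constants. For patterns that are not minimal, the worst exponent remains open. With $r\ge2$ fixed and $p,q$ as in Proposition 2, it lies between orders $p^{-2}$ and $p^{-1}$.
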